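# Time-Optimal Anti-Unwinding Sliding Mode Attitude Maneuver Control for Rigid Spacecraft under an Inertia-Weighted Torque Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rest-to-rest maneuvers are studied for a rigid spacecraft with known inertia, control torque bounded by $U$, and disturbance bounded by $D<U$. First, the rotation angle of every torque-free motion of a rigid body is shown to increase strictly until it reaches $\pi$. A switching function and a relay law are then built from such a motion. Under ideal sliding, from every initial attitude, the rotation angle moves monotonically to the nearest equilibrium and arrives in finite time. If both bounds are measured in the inertia-weighted norm, this is the least time that any controller can guarantee. If they are measured in the Euclidean norm, it is at most $\sqrt{\pi/2}<1.26$ times the least one. In both cases it is strictly shorter than the time any eigenaxis maneuver can guarantee, unless the Euler axis is a principal axis.

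## I. Introduction

A unit quaternion and its negative describe one attitude. A controller that ignores this may turn a spacecraft the long way round, which is known as unwinding [2]. Hybrid feedback [3] is one remedy, and sliding mode control is another.

In [1], Dong, Wu and Zhang formulated a strong anti-unwinding property. Their main theorem states that, for a rest-to-rest maneuver with known inertia and bounded disturbance, the switching surface is reached in finite time and the rotation angle is monotone. No torque bound is imposed. The sliding motion is an eigenaxis rotation that converges only asymptotically, and the half-turns are rest points of it. The journal version of [1] added inertia uncertainty and a boundary layer. In [4], modified Rodrigues parameters were treated. Finite-time convergence was obtained in [5], and fixed-time convergence in [6]. To my knowledge, none of these works relates the settling time to the minimum that the actuators permit.

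Fast maneuvers have a separate literature. Eigenaxis rotation [7] makes monotonicity easy, but need not be time-optimal [8]. Levskii [9] studied optimal turns along torque-free trajectories, with torque parallel to the angular momentum, and such trajectories were used for planning in [10]. The shortest ones were determined for axisymmetric bodies in [11]. Their axis of rotation moves, so it is not evident that their rotation angle is monotone.

This paper strengthens the main theorem of [1] by obtaining monotonicity together with optimal, or nearly optimal, maneuver time. The contributions are as follows.

1. The rotation angle of any torque-free rigid body is strictly monotone up to the half-turn (Lemma 2).
2. The momentum needed for such a turn is at most that of the eigenaxis rotation, and at most $\pi/2$ times that of any path (Lemmas 3 and 4).
3. For rest-to-rest maneuvers with known inertia and $U>D$, a relay law has the properties stated in the abstract (Theorem 2). A memoryless law keeps the monotonicity and the time bound for almost every initial attitude, at torque level $\sqrt{U^2+D^2}$ (Theorem 3).

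Accelerating and braking along a torque-free arc is taken from [9], and its optimality for the undisturbed weighted problem should be regarded as known. Removing the reaching phase is the idea of integral sliding mode control [12].

Section II formulates the problem, Section III gives the design and the proofs, and Section IV gives two examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\langle v,w\rangle_W=v^{\mathrm T}Wv'$ with $v'=w$, and $\|v\|_W=\sqrt{v^{\mathrm T}Wv}$. Vectors are identified with pure quaternions, and $\otimes$ is the quaternion product.

## II. Attitude Maneuver Control Problem Formulation

### A. Attitude Error Kinematics and Dynamics

For a constant desired attitude, the error quaternion $q=(q_0,q_v)$ and the angular velocity $\omega$ obey
$$\dot q=\tfrac12\,q\otimes\omega,\qquad J\dot\omega=-\omega\times J\omega+u+d. \tag{1}$$
The principal moments $0<J_1\le J_2\le J_3$ satisfy
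$$J_3\le J_1+J_2, \tag{2}$$
as they do for every mass distribution. The torque $u$ and the unknown measurable disturbance $d$ satisfy
$$\|u\|_W\le U,\qquad \|d\|_W\le D,\qquad \mu:=U-D>0. \tag{3}$$
Here $W=I$ (Euclidean norm) or $W=J^{-1}$ (inertia-weighted norm). The condition $U>D$ is necessary, since otherwise $d=-u$ is admissible.

### B. Unwinding Phenomenon

Let $\theta=2\arccos q_0\in[0,2\pi]$. Both $\theta=0$ and $\theta=2\pi$ represent the desired attitude. Following [1], a maneuver is *unwinding-free* if $\theta$ decreases monotonically to $0$ when $\theta(0)<\pi$, and increases monotonically to $2\pi$ when $\theta(0)>\pi$. Either behavior is accepted when $\theta(0)=\pi$.

### C. Control Objective

Let $\omega(0)=0$ and $q(0)=q^\circ\ne\pm1$. Put
$$\vartheta=2\arccos|q_0^\circ|\in(0,\pi],\qquad e=q_v^\circ/\|q_v^\circ\|.$$
The aim is to reach and hold $q=\pm1$, $\omega=0$ without unwinding, in a time that is as short as possible in the worst case over $d$. An *eigenaxis maneuver* is one in which $\omega(t)$ is always parallel to $e$.

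## III. Controller Design

Five lemmas are needed first. Write $A=J^{-1}$ and $a_i=1/J_i$, so that $a_1\ge a_2\ge a_3$. Condition (2) is equivalent to
$$(a_1-a_3)(a_2-a_3)\le a_3^2. \tag{4}$$
A *free arc* is a solution, in the parameter $\tau$, of
$$Q'=\tfrac12Q\otimes Am,\qquad m'=m\times Am,\qquad Q(0)=1,\quad\|m\|=1. \tag{5}$$
Along it, $h=m^{\mathrm T}Am$ is constant and $Q\otimes m=m(0)\otimes Q$. Let $\tau^*$ be the first positive zero of $Q_0$.

Call the arc *generic* if $a_1>a_2>a_3$ and $h\notin\{a_1,a_2,a_3\}$. Then $m$ is not constant. Also $m\ne-m(0)$, because in principal axes $m_1$ never vanishes if $h>a_2$, and $m_3$ never vanishes if $h<a_2$.

For a generic arc, write
$$m+m(0)=2c\,n,\qquad m-m(0)=2\sigma\,l,\qquad b=l\times n,$$
with unit vectors $n,l$ and numbers $c>0$, $\sigma\ge0$. Then $c^2+\sigma^2=1$. By analyticity the zeros of $\sigma$ are isolated. Away from them, $(n,b,l)$ is a right-handed orthonormal frame.

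Conservation of $h$ gives $n^{\mathrm T}Al=0$, so in this frame
$$A=\begin{pmatrix}x&\beta&0\\ \beta&\zeta&\gamma\\0&\gamma&y\end{pmatrix}. \tag{6}$$
Since $h=c^2x+\sigma^2y$,
$$x-h=\sigma^2(x-y),\qquad h-y=c^2(x-y). \tag{7}$$
Evaluating $P(\xi)=\det(\xi I-A)=\prod_i(\xi-a_i)$ from (6) gives
$$P(x)=-\beta^2(x-y),\qquad P(y)=\gamma^2(x-y). \tag{8}$$
The function $x=n^{\mathrm T}An$ is analytic for all $\tau$. Put
$$\chi=\int_0^\tau x,\qquad C=\cos\frac\chi2,\qquad S=\sin\frac\chi2 .$$

**Lemma 1.** *For a generic free arc,*
$$Q_0=cC,\qquad Q_v=Sn+\sigma Cb. \tag{9}$$
*For fixed $J$, the functions $x$ and $\chi$ depend only on $(\tau,h)$, and $\chi(\tau^*)=\pi$. On $(0,\tau^*)$,*
$$\sigma>0,\qquad \frac\beta\sigma=\frac{x'}{x-h}>0,\qquad \beta S\ge\sigma xC. \tag{10}$$
*On this interval, if $h>a_2$, then $y\le a_2<h<x$ and $x$ increases. If $h<a_2$, then $x<h<a_2\le y$ and $x$ decreases.*

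*Proof.* From (6), $Am=cx\,n+(c\beta+\sigma\gamma)b+\sigma y\,l$. Hence
$$m'=(c\beta+\sigma\gamma)(cl-\sigma n)+c\sigma(x-y)b. \tag{11}$$
Comparing with $m'=2c'n+2cn'$ gives
$$2c'=-\sigma(c\beta+\sigma\gamma),\qquad 2n'=\sigma(x-y)b+(c\beta+\sigma\gamma)l,\qquad x'=\beta\sigma(x-y).$$

The scalar and vector parts of $Q\otimes m=m(0)\otimes Q$ give $l^{\mathrm T}Q_v=0$ and $\sigma Q_0l+c\,Q_v\times n=0$. Thus (9) holds with $\tilde C=Q_0/c$ and $\tilde S=n^{\mathrm T}Q_v$ in place of $C$ and $S$. From (5),
$$-2Q_0'=cx\tilde S+\sigma\tilde C(c\beta+\sigma\gamma), \tag{12}$$
$$2\tilde S'=c^2x\tilde C+\sigma^2y\tilde C+\sigma^2(x-y)\tilde C=x\tilde C.$$
Equation (12) reduces to $2\tilde C'=-x\tilde S$. These two differential equations extend across the zeros of $\sigma$ by continuity. Since $\tilde C(0)=1$ and $\tilde S(0)=0$, (9) follows. As $c>0$ and $x\ge a_3$, the time $\tau^*$ is determined by $\chi=\pi$, and $\tau^*\le\pi J_3$.

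Where $\sigma>0$, the numbers $x,y$ are the eigenvalues of a principal submatrix of (6), so $a_2$ lies weakly between them. They are distinct, since otherwise $h=a_2$. By (7), $h$ lies strictly between them. Therefore $x$ never lies strictly between $a_2$ and $h$. Continuity and $x(0)=h$ now give the stated orderings.

By (7) and (8), $x'^2=-P(x)(x-h)$. Since $x$ is analytic and nonconstant,
$$x''=-\tfrac12\,\partial_x\big[P(x)(x-h)\big],\qquad x(0)=h,\quad x'(0)=0.$$
So $x$ depends only on $(\tau,h)$. It first moves monotonically from $h$ to $a$, where $a=a_1$ if $h>a_2$ and $a=a_3$ if $h<a_2$.

During this passage write $x=h\cos^2\varphi+a\sin^2\varphi$ with $0\le\varphi\le\pi/2$. If $a_j,a_k$ are the other two eigenvalues, then
$$2\varphi'=\frac xf,\qquad f:=\frac{x}{\sqrt{(x-a_j)(x-a_k)}}.$$
In both cases $f$ strictly decreases as $x$ moves toward $a$. Its value at $x=a$ is at least $1$. This is immediate for $a=a_1$, and it is (4) for $a=a_3$.

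Consequently $\chi/2=\int f\,d\varphi>f\varphi\ge\varphi$ for $\tau>0$, so $\tau^*$ occurs before the passage ends. On $(0,\tau^*)$ we thus have $x\ne h$, so $\sigma>0$, and
$$\frac\beta\sigma=\frac{x'}{x-h}=\frac{x}{f\tan\varphi}>0.$$
Convexity of the tangent gives $S/C\ge\tan(f\varphi)\ge f\tan\varphi$. This is the last inequality in (10). ∎

**Lemma 2.** *Under (2), every free arc has $\tau^*\le\pi J_3$, and its rotation angle $\Theta=2\arccos Q_0$ increases strictly from $0$ to $\pi$ on $[0,\tau^*]$.*

*Proof.* Suppose first that the arc is generic, and let $0<\tau<\tau^*$. By (12), it suffices to show that
$$cxS+\sigma C(c\beta+\sigma\gamma)>0. \tag{13}$$
Put $g(\xi)=(a_1-\xi)(\xi-a_3)$ and $\kappa=\sqrt{g(h)}$. Because $(a_1I-A)(A-a_3I)$ is positive semidefinite,
$$\|m'\|^2=\|Am\|^2-h^2\le\kappa^2.$$
Let $\psi$ be the angle between $m$ and $m(0)$, so that $\sigma=\sin(\psi/2)$. Using (11), we have
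$$\psi\le\kappa\tau,\qquad |c\beta+\sigma\gamma|\le\kappa,\qquad \chi\ge a_3\tau.$$

(a) Let $h<a_2$. Then $\kappa<a_3\le x$ by (4). Hence $\psi<\chi<\pi$, so $\sigma C<cS$, and (13) follows.

(b) Let $h>a_2$. By (7), (8), (4) and the ordering in Lemma 1,
$$\frac{\beta^2}{\sigma^2}=g(x)\frac{x-a_2}{x-h}\ge g(x),\qquad \frac{\gamma^2}{c^2}=g(y)\frac{a_2-y}{h-y}\le g(y)\le a_3^2.$$
If $g(x)\ge g(y)$, then $c\beta\ge\sigma|\gamma|$, and (13) holds.

Otherwise $(x-y)(x+y-a_1-a_3)=g(y)-g(x)>0$. Since $x>y$, this gives $x>(a_1+a_3)/2>\kappa$. Therefore
$$\frac{xS}{C}\ge\frac{x\chi}2>\frac{\kappa a_3\tau}{2}\ge a_3\sigma\ge\frac{\sigma^2|\gamma|}{c}.$$
Together with $\beta>0$, this proves (13).

Generic pairs $(J,m(0))$ are dense among those satisfying (2). If an arbitrary arc has $Q_0>0$ on $[0,\tau]$, so do the nearby generic arcs. In the limit, $\tau\le\pi J_3$ and $Q_0$ is nonincreasing on $[0,\tau]$. Being analytic and nonconstant, $Q_0$ is strictly decreasing. ∎

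**Lemma 3.** *Under (2), every free arc satisfies*
$$\tau\le\Theta\,\frac{\|JQ_v\|}{\|Q_v\|},\qquad 0<\tau\le\tau^*.$$

*Proof.* By continuity, assume that the arc is generic and $\tau<\tau^*$. By (9), $\chi\le\Theta<\pi$. Since $\sin(\xi/2)/\xi$ decreases on $(0,\pi]$, it suffices to prove
$$N:=\|JQ_v\|\ge\tau S/\chi. \tag{14}$$
Put $E=(\beta S-\sigma xC)/\det A$, which is nonnegative by (10). Multiplication by the matrix (6) verifies that
$$JQ_v=Xn-yE\,b+\gamma E\,l,\qquad X=\frac{S+\beta yE}{x}\ge\frac Sx. \tag{15}$$
If $h<a_2$, then $x$ decreases, so $\chi\ge x\tau$ and (14) follows. From now on let $h>a_2$.

*Step 1: reduction to symmetric arcs.* Fixing $(\tau,h)$ fixes $x$, $S$, $C$, $\beta/\sigma$ and $E/\sigma$. By (7), $\sigma^2=(x-h)/(x-y)$ increases with $y$. Hence $X^2+(yE)^2$ is least at $y=a_3$. There $\gamma=0$ by (8), so this expression equals $N^2$. It is therefore enough to prove (14) for one arc with the same $(\tau,h)$ and with $y=a_3$.

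In principal axes, take a free arc $(\tilde Q,\tilde m)$ with the given $h$ and with $\tilde m_3(0)=0$. This is possible because $a_2<h<a_1$. By uniqueness in (5), $\tilde m_1,\tilde m_2$ are even and $\tilde m_3$ is odd. The piece over $[-\tau/2,\tau/2]$, translated to start at $1$, thus has $l$ along the third axis, and $y=a_3$. Its endpoint is
$$\hat Q(\tau)=\tilde Q(-\tau/2)^{-1}\otimes\tilde Q(\tau/2).$$
Let $\tau$ vary in this family, and let $N,c,\sigma,n,b,l$ refer to its members. The vector $l$ is constant, $x$ and $\chi$ are the same functions of $\tau$ as before, and $\sigma^2=(x-h)/(x-a_3)$ increases.

*Step 2: differential equations.* The angular velocities at the two ends are $\omega_\pm=cAn\pm\sigma a_3l$, and $4\hat Q'=\omega_-\otimes\hat Q+\hat Q\otimes\omega_+$. Hence
$$2\hat Q_v'=c^2C\,An+\sigma a_3\,\hat Q_v\times l.$$
For $v\perp l$ we have $J(v\times l)=((J_1+J_2)v-Jv)\times l$. With $Y=J\hat Q_v$ and $\Lambda=(J_1+J_2)/J_3\in[1,2]$, it follows that
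$$2Y'=(c^2+\Lambda\sigma^2)C\,n-\Lambda\sigma S\,b-\sigma a_3\,Y\times l.$$
Differentiating $\tilde m(\tau/2)=cn+\sigma l$ and using (11) gives $2n'=\sigma(x-a_3)b$ in this family.

By (15), $Y=N(n\cos\alpha-b\sin\alpha)$ with $0\le\alpha<\pi/2$. In these polar coordinates,
$$2N'=(c^2+\Lambda\sigma^2)C\cos\alpha+\Lambda\sigma S\sin\alpha, \tag{16}$$
$$2\alpha'=\sigma(x-2a_3)+\frac{\Lambda\sigma S\cos\alpha-(c^2+\Lambda\sigma^2)C\sin\alpha}{N}. \tag{17}$$

*Step 3: a bound on $\alpha$.* Let $w=\sigma S/C$ and $\bar\alpha=2\arctan w$. We claim that $\alpha<\bar\alpha$ on $(0,\tau^*)$.

As $\tau\to0$, we have $Y=\frac\tau2\tilde m(0)+O(\tau^2)$ and $n\to\tilde m(0)$, so $\alpha\to0$. Also $\sigma\sim\sigma_1\tau$ for some $\sigma_1>0$, because $x-h\sim-P(h)\tau^2/4$. Since $N\ge S/x$, equation (17) gives $2\alpha'\le3\sigma x$. Thus
$$\alpha\le(\tfrac34+o(1))\,h\sigma_1\tau^2,\qquad \bar\alpha\sim h\sigma_1\tau^2,$$
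and the claim holds for small $\tau$.

Suppose that $\alpha=\bar\alpha$ for a first time. There $\sin\alpha=2w/(1+w^2)$ and $\cos\alpha=(1-w^2)/(1+w^2)$. The numerator in (17) is then at most $C(2w\cos\alpha-\sin\alpha)\le0$, so $\alpha'<\sigma x/2$. On the other hand, $w'\ge\sigma x/(2C^2)$ and $1+w^2\le1/C^2$, so $\bar\alpha'\ge\sigma x$. This is impossible at a first contact, and the claim is proved.

*Step 4: integration.* From (16) and $w\ge\tan(\alpha/2)$,
$$2N'\ge C(\cos\alpha+w\sin\alpha)\ge C.$$
Since $x$ increases, $\chi$ is convex, so $\chi(\xi)\le\xi\chi(\tau)/\tau$ on $[0,\tau]$. Therefore
$$N(\tau)\ge\frac12\int_0^\tau\cos\frac{\xi\chi(\tau)}{2\tau}\,d\xi=\frac{\tau S}{\chi}.\qquad∎$$

**Lemma 4.** *Under (2), every motion from $q^\circ$ to $\pm1$ satisfies $\int\|J\omega\|\,dt\ge2\|Jq_v^\circ\|$.*

*Proof.* Let $N=\|Jq_v\|$ and $z=A(J^2q_v\times q_v)$. By (1),
$$\frac{d}{dt}N^2=(J\omega)^{\mathrm T}(q_0Jq_v+z),\qquad z^{\mathrm T}Jq_v=0.$$
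In principal axes, $z_1=(J_2^2-J_3^2)q_2q_3/J_1$, and cyclically.

By (2) there is a possibly degenerate triangle with sides $J_k$ and opposite angles $\eta_k$. The cosine and sine laws give
$$\frac{J_2^2-J_3^2}{J_1}=J_2\cos\eta_3-J_3\cos\eta_2,\qquad 0=J_2\sin\eta_3-J_3\sin\eta_2.$$
Adding the squares yields $z_1^2=[J_2^2+J_3^2-2J_2J_3\cos(\eta_2-\eta_3)]q_2^2q_3^2$. Summing cyclically,
$$N^2\|q_v\|^2-\|z\|^2=\Big|\sum_{k=1}^3J_kq_k^2\exp(\mathrm i\eta_k)\Big|^2\ge0.$$
Thus $\|q_0Jq_v+z\|\le N$, so $2|\dot N|\le\|J\omega\|$ almost everywhere. Integration completes the proof. ∎

The *kinetic length* of a motion is $\int\|\omega\|_J\,dt$. It defines a left-invariant metric on the unit quaternions, whose geodesics are the torque-free motions [13]. By compactness, shortest curves exist. Up to parametrization they are geodesics, so they have no corners [14]. The next lemma is a symmetry argument of the kind used in [11].

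**Lemma 5.** *Every curve of least kinetic length from the set $\{1,-1\}$ to $q^\circ$ is, up to parametrization, $\varepsilon Q(\tau)$ for $0\le\tau\le\tau_0$, where $\varepsilon=\pm1$, $Q$ is a free arc, and $\tau_0\le\tau^*$.*

*Proof.* Only the last inequality needs proof. Suppose that $\tau_0>\tau^*$, and put $G=Q(\tau^*)$. Then $G\otimes G=-1$.

The curve $\varepsilon G\otimes Q(\tau^*-\tau)$, $0\le\tau\le\tau^*$, joins $-\varepsilon$ to $\varepsilon G$. It has the same length as the original piece and arrives with momentum $-m(0)$. Substituting it for that piece gives another shortest curve, which has no corner. Hence $m(\tau^*)=-m(0)$.

Uniqueness in (5) then gives $m(\tau)=-m(\tau^*-\tau)$. So $m(\tau^*/2)=0$, a contradiction. ∎

### A. Switching Surface

Fix an arc as in Lemma 5. Along it $\|m\|_W$ is constant, equal to $1$ or $\sqrt h$. Define
$$\rho=\tau_0\|m\|_W,\qquad T=2\sqrt{\rho/\mu}. \tag{18}$$
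Run the arc backward by setting
$$\tau(0)=\tau_0,\qquad \dot\tau=-\frac{\mu\max\{0,\min(t,T-t)\}}{\|m\|_W},$$
$$q_r=\varepsilon Q(\tau),\qquad \omega_r=\dot\tau Am(\tau).$$
Since $\mu T^2/4=\rho$, the function $\tau(t)$ decreases strictly to $0$ on $[0,T]$ and then stays there.

With $\delta=q_r^{-1}\otimes q$ and any $\lambda\ge0$, the switching function is
$$s=\omega-\omega_r+\lambda\sinh(\delta_0)\,\delta_v. \tag{19}$$
The last term is borrowed from [1]. For $t\ge T$, (19) coincides with the switching function used there.

**Theorem 1.** *Assume (2) and (3). The motion from $q^\circ$ restricted to $s=0$ is $(q_r,\omega_r)$, and it has the following properties.*

*(i) It is unwinding-free, and $\theta$ is strictly monotone on $[0,T]$.*

*(ii) It is at rest at $\varepsilon$ for $t\ge T$, and $T\le2\sqrt{\vartheta\|Je\|_W/\mu}$.*

*(iii) The torque $u_r:=J\dot\omega_r+\omega_r\times J\omega_r$ satisfies $\|u_r\|_W\le\mu$ almost everywhere.*

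*Proof.* On $s=0$ the kinematic equation is Lipschitz in $q$. The function $q_r$ solves it, so it is the only solution.

By Lemmas 5 and 2, $Q_0(\tau(t))$ increases strictly from $\varepsilon q_0^\circ\ge0$ to $1$. In particular $\varepsilon=\operatorname{sgn}q_0^\circ$ when $q_0^\circ\neq0$. This proves (i).

For (ii) it remains to show that
$$\rho\le\vartheta\|Je\|_W. \tag{20}$$
For $W=I$, this is Lemma 3. For $W=J^{-1}$, the left side is the least kinetic length, and the right side is the kinetic length of the eigenaxis path.

Finally, (5) gives
$$u_r=\ddot\tau m+\dot\tau^2(m\times Am+Am\times m)=\ddot\tau m,$$
which proves (iii). ∎

### B. Anti-Unwinding Sliding Mode Control Law

The control law is the single relay
$$u=-U\,\frac{W^{-1}s}{\|s\|_{W^{-1}}}. \tag{21}$$
For $s\ne0$ it satisfies $\|u\|_W=U$ and $s^{\mathrm T}u=-U\|s\|_{W^{-1}}$. Solutions are understood in Filippov's sense [15], so at $s=0$ the torque ranges over the ball $\|u\|_W\le U$.

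### C. Convergence Analysis

To compare controllers, call a solution of (1) a *competing maneuver of duration $T'$* if it goes from rest at $q^\circ$ to rest at $\pm1$ in time $T'$, with $\|u\|_W\le U$ and
$$d=-(D/U)\,u.$$
This disturbance, familiar from differential games, is admissible. A controller that guarantees the time $T'$ against all admissible disturbances must therefore produce such a maneuver. Competing maneuvers are not required to be unwinding-free.

**Theorem 2.** *Consider (1) under (2) and (3), with known $J$, $\omega(0)=0$ and any $q^\circ\ne\pm1$. Under the law (21), the following statements hold.*

*(i) For every admissible disturbance, the closed loop has exactly one state trajectory, and $s(t)=0$ for all $t\ge0$.*

*(ii) The maneuver is unwinding-free, and $\theta$ is strictly monotone on $[0,T]$. The spacecraft rests at the desired attitude from the time*
$$T=2\sqrt{\frac{\rho}{U-D}}\le2\sqrt{\frac{\vartheta\|Je\|_W}{U-D}}.$$

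*(iii) If $W=J^{-1}$, every competing maneuver has $T'\ge T$, and every one with $T'=T$ is unwinding-free.*

*(iv) If $W=I$, every competing maneuver satisfies*
$$\frac T{T'}\le\min\left\{\sqrt{\frac{\vartheta}{2\sin(\vartheta/2)}},\ \Big(\frac{J_3}{J_1}\Big)^{1/4}\right\}\le\sqrt{\frac\pi2}.$$

*(v) For either $W$, every competing eigenaxis maneuver has $T'\ge T$. The inequality is strict unless $e$ is a principal axis.*

*Proof.* The pair $(q_r,\omega_r)$ is a solution, because $u=u_r-d$ satisfies $\|u\|_W\le\mu+D=U$.

Now take any solution on a compact time interval. Below, $L$ denotes constants that depend on this solution and interval. From (19),
$$\|\omega-\omega_r\|\le\|s\|+L\|q-q_r\|.$$
Since $2\dot\delta=\delta\otimes\omega-\omega_r\otimes\delta$, both $\|\dot\delta\|$ and $\|\dot q-\dot q_r\|$ are at most $L(\|s\|+\|q-q_r\|)$. Hence
$$J\dot s=u+d-u_r+R,\qquad\|R\|\le L(\|s\|+\|q-q_r\|).$$
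By Theorem 1(iii),
$$s^{\mathrm T}(u+d-u_r)\le(-U+D+\mu)\|s\|_{W^{-1}}=0.$$
So $V=s^{\mathrm T}Js+\|q-q_r\|^2$ satisfies $\dot V\le LV$ almost everywhere. As $V(0)=0$, Gronwall's inequality gives $V\equiv0$. This proves (i), and Theorem 1 gives (ii).

Next consider a competing maneuver, for which $\|u+d\|_W\le\mu$. For both choices of $W$ we have $\langle J\omega,\omega\times J\omega\rangle_W=0$. Thus $\|J\omega\|_W$ is $\mu$-Lipschitz in time. It vanishes at both ends, so
$$\|J\omega\|_W\le\mu\min(t,T'-t),\qquad \mathcal I:=\int_0^{T'}\|J\omega\|_W\,dt\le\frac{\mu T'^2}{4}. \tag{22}$$
By (18), $(T/T')^2\le\rho/\mathcal I$.

If $W=J^{-1}$, then $\mathcal I$ is the kinetic length, so $\mathcal I\ge\rho$ and $T'\ge T$. Equality forces the path to be shortest and the speed to be positive on $(0,T)$. Lemmas 5 and 2 then give monotonicity. This proves (iii).

If $W=I$, Lemma 4 and (20) give
$$\mathcal I\ge2\sin(\vartheta/2)\|Je\|\ge\frac{2\sin(\vartheta/2)}{\vartheta}\,\rho.$$
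Also $\|J\omega\|\ge\sqrt{J_1}\|\omega\|_J$, and the least kinetic length is $\sqrt h\,\rho\ge\rho/\sqrt{J_3}$. Hence $\mathcal I\ge\sqrt{J_1/J_3}\,\rho$. This proves (iv).

Finally let $\omega=\Omega(t)e$. Then $\int|\Omega|\,dt\ge\vartheta$, so $\mathcal I\ge\vartheta\|Je\|_W\ge\rho$ and $T'\ge T$. If $T'=T$, both inequalities in (22) are equalities, so $|\dot\Omega|\,\|Je\|_W=\mu$ almost everywhere. By the orthogonality above,
$$\|u+d\|_W^2=\mu^2+\Omega^4\|e\times Je\|_W^2.$$
This is at most $\mu^2$ almost everywhere only if $e\times Je=0$, which proves (v). ∎

**Remark 1 (initial spin).** If $\omega(0)\ne0$, first apply (21) with $s=\omega$. Then $\frac{d}{dt}\frac12\omega^{\mathrm T}J\omega\le-\mu\|\omega\|_{W^{-1}}$, so the body stops in finite time. Theorem 2 applies from that instant. Neither monotonicity nor optimality is claimed for the braking phase.

**Remark 2 (inertia uncertainty).** Let $W=I$, and let the true inertia $\tilde J$ satisfy $\|\tilde J-J\|\le\Delta$. We have $\|\omega_r\|^2\le\mu\rho/J_1^2$. By (2), the coefficients $(J_j-J_k)/J_i$ in Euler's equations have modulus at most $1$, so $\|\dot\omega_r\|\le\mu/J_1+\|\omega_r\|^2$. Hence
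$$\|\tilde J\dot\omega_r+\omega_r\times\tilde J\omega_r\|\le K\mu,\qquad K=1+\Delta\Big(\frac1{J_1}+\frac{2\rho}{J_1^2}\Big).$$
Choose $\mu=(U-D)/K$ and use $\tilde J$ in $V$. The same proof gives (i) and (ii), with the time multiplied by $\sqrt K$. Statements (iii)–(v) are claimed only for known inertia.

### D. A Memoryless Law

The law (21) uses a clock, whereas that of [1] does not. The clock can be removed at some cost in torque.

Let $\mathcal O$ be the complement of the cut locus of the desired attitude in $SO(3)$, for the kinetic metric. This set is open and has full measure. Each of its points is joined to the desired attitude by a unique shortest arc. That arc lies in $\mathcal O$ and, parametrized on $[0,1]$, depends smoothly on the point [14, Ch. 10].

Thus $p(q)=\tau_0m(\tau_0)$, with $p=0$ at the target, is smooth on $\mathcal O$, and $\rho(q)=\|p\|_W$. For $\rho>0$ put
$$\nu=p/\rho,\quad v=\langle\nu,J\omega\rangle_W,\quad s_1=v+\sqrt{2\mu\rho},\quad s_2=J\omega-v\nu,$$
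$$u=-U\nu\operatorname{sgn}s_1-D\,s_2/\|s_2\|_W. \tag{23}$$
The two terms are $W$-orthogonal, so $\|u\|_W\le\sqrt{U^2+D^2}$.

**Theorem 3.** *Assume (2), known $J$, and $\|d\|_W\le D<U$. Every Filippov solution of (1), (23) that starts at rest in $\mathcal O$ is unwinding-free. It reaches the desired attitude by the time $T$ in (18) and remains at rest there.*

*Proof.* Let $z=W^{1/2}p\times W^{1/2}J\omega$, so that $\|z\|=\rho\|s_2\|_W$ for $\rho>0$. Then
$$\dot z=B_q(J\omega,J\omega)+W^{1/2}p\times W^{1/2}(u+d),$$
where $B_q$ is a symmetric bilinear map depending smoothly on $q$.

Since $z=0$ along shortest free arcs, $B_q(p,p)=0$. At the target, $p=0$ and $\dot p=J\omega$, so $B_q=0$ there. On compact sets it follows that $\|B_q\|\le L\rho$, and hence
$$\|B_q(J\omega,J\omega)\|=\|B_q(s_2,J\omega+v\nu)\|\le L\|z\|.$$
The inner product of $z$ with the torque term is $\rho^2\langle s_2,u+d\rangle_W\le0$. Gronwall's inequality gives $z\equiv0$.

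So, while $\rho>0$, we have $J\omega=v\nu$. The motion then follows one shortest arc, with $\dot\rho=v$ and $\dot v=\langle\nu,u+d\rangle_W$. In particular, $\dot v\le-\mu$ if $s_1>0$, and $\dot v\ge\mu$ if $s_1<0$.

Initially $s_1>0$. As long as this lasts, $v\le-\mu t$ and $v^2\ge2\mu(\rho(0)-\rho)$. Hence $s_1$ vanishes at a point where $\rho\ge\rho(0)/2$. Moreover,
$$s_1\dot s_1=s_1(\dot v-\mu)+\sqrt{\mu/(2\rho)}\,s_1^2\le\sqrt{\mu/(2\rho)}\,s_1^2,$$
so $s_1$ stays zero until $\rho=v=0$.

Thus $\rho$ decreases strictly, with $-\dot\rho\ge\sqrt{2\mu\min\{\rho,\rho(0)-\rho\}}$. Integration bounds the arrival time by $T$. Lemmas 5 and 2 show that the maneuver is unwinding-free.

To see that the state remains at the target, consider the locally Lipschitz function
$$H=\max\big\{\mu\rho,\ \big\|\mu p+\tfrac12\|J\omega\|_W\,J\omega\big\|_W\big\}.$$
For $\rho>0$ there are three cases:

- If $v\ge0$, then $H=\mu\rho+v^2/2$ and $s_1>0$.
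- If $-2\sqrt{\mu\rho}\le v\le0$, then $H=\mu\rho$.
- If $v\le-2\sqrt{\mu\rho}$, then $H=v^2/2-\mu\rho$ and $s_1<0$.

In each case $\dot H\le0$ almost everywhere. At almost every time with $\rho=0$, we have $\omega=0$ and $H=\dot H=0$. So $H$ is nonincreasing, and it stays zero after arrival. ∎

## IV. Example

Take $W=I$ and $U-D=1$ N·m. The numbers below are evaluated from formulas, not simulated.

### A. The Spacecraft of [1]

In Scenario B of [1], $J=[20\ 0\ 0.9;\ 0\ 17\ 0;\ 0.9\ 0\ 15]$ kg·m² and $q^\circ=(-0.6403,\,0.5,\,0.3,\,-0.5)$. Thus $\vartheta\approx100.4^\circ$ and $\|Jq_v^\circ\|\approx12.92$.

By Theorem 2, the law (21) reaches $q=-1$ monotonically within $10.86$ s. By Lemma 4 and (22), no controller can guarantee less than $10.16$ s.

### B. A Half-Turn

Let $J=\operatorname{diag}(20,20,5)$ kg·m² and $q^\circ=(0,e)$ with $e=(1,1,1)/\sqrt3$. Take the free arc whose momentum has component $1/3$ along the symmetry axis, and put $\xi=\tau/40$. The formulas for the symmetric top [11] give
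$$Q_0=\cos^2\xi-\tfrac13\sin^2\xi,\qquad Q_3=\tfrac43\sin\xi\cos\xi.$$
The first zero of $Q_0$ is at $\xi=\pi/3$, where $Q_3=1/\sqrt3$. A rotation about the symmetry axis makes the endpoint equal to $q^\circ$.

By [11], the arcs of an axisymmetric body satisfying (2) are shortest up to the first zero of $Q_0$. So $\rho=40\pi/3$, and the guaranteed times compare as follows.

| Controller | Guaranteed maneuver time |
|---|---|
| Law (21) | $2\sqrt{40\pi/3}\approx12.94$ s |
| Any eigenaxis maneuver | more than $14.43$ s |
| Any controller | at least $11.51$ s |

## V. Conclusion

For rest-to-rest maneuvers with known inertia and $U>D$, the monotone anti-unwinding property of [1] has been achieved from every attitude, with bounded torque and in finite time. In the inertia-weighted norm it costs no worst-case time. In the Euclidean norm the law is within a factor $\sqrt{\pi/2}$ of the best guaranteed time, and it beats every eigenaxis maneuver about a nonprincipal axis. The exact Euclidean minimum is not determined here. The analysis assumes exact state measurements and ideal sliding, and the shortest arc must in general be computed numerically.

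## References

[1] R.-Q. Dong, A.-G. Wu, and Y. Zhang, "Anti-unwinding sliding mode attitude maneuver control for rigid spacecraft," arXiv:2004.07001, 2020. Journal version: *IEEE Trans. Autom. Control*, vol. 67, pp. 978–985, 2022.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, pp. 63–70, 2000.

[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, pp. 2555–2566, 2011.

[4] R.-Q. Dong, A.-G. Wu, Y. Zhang, and G.-R. Duan, "Anti-unwinding sliding mode attitude control via two modified Rodrigues parameter sets for spacecraft," *Automatica*, vol. 129, 2021.

[5] R.-Q. Dong *et al.*, "Anti-unwinding terminal sliding mode attitude tracking control for rigid spacecraft," *Automatica*, vol. 145, 2022.

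[6] T. Guan, B. Li, Y. Song, and G.-R. Duan, "Fixed-time spacecraft attitude control with unwinding-free performance," *IEEE Trans. Autom. Control*, vol. 70, pp. 1898–1904, 2025.

[7] B. Wie, H. Weiss, and A. Arapostathis, "Quaternion feedback regulator for spacecraft eigenaxis rotations," *J. Guid. Control Dyn.*, vol. 12, 1989.

[8] K. D. Bilimoria and B. Wie, "Time-optimal three-axis reorientation of a rigid spacecraft," *J. Guid. Control Dyn.*, vol. 16, pp. 446–452, 1993.

[9] M. V. Levskii, "The problem of the time-optimal control of spacecraft reorientation," *J. Appl. Math. Mech.*, vol. 73, 2009; and "Analytical solution of the problem of optimal control of the reorientation of a rigid body (spacecraft) using quaternions," *Izv. RAN, Mekh. Tverd. Tela*, no. 5, pp. 3–26, 2019 (in Russian).

[10] C. Maclean, D. Pagnozzi, and J. Biggs, "Planning natural repointing manoeuvres for nano-spacecraft," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 50, 2014.

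[11] A. V. Podobryaev and Yu. L. Sachkov, "Cut locus of a left invariant Riemannian metric on SO(3) in the axisymmetric case," *J. Geom. Phys.*, vol. 110, 2016; arXiv:1504.05472.

[12] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," in *Proc. 35th IEEE Conf. Decision and Control*, 1996.

[13] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989, Appendix 2.

[14] J. M. Lee, *Introduction to Riemannian Manifolds*, 2nd ed. Springer, 2018.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
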